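\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,semicolon,square]{natbib}
\usepackage{hyperref}

\newcommand{\kf}{k^f}
\newcommand{\kw}{k^w}
\newcommand{\Hf}{\mathcal{H}_{k^f}}
\newcommand{\Hw}{\mathcal{H}_{k^w}}
\newcommand{\ftr}{f^{\mathrm{tr}}}
\newcommand{\wtr}{w^{\mathrm{tr}}}
\newcommand{\fmu}{f^\mu_\sigma}
\newcommand{\fup}{\overline{f}}
\newcommand{\flow}{\underline{f}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A short proof of the optimal kernel regression bounds\\
under energy-bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

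\maketitle

\begin{abstract}
Worst-case error bounds certify a kernel-based estimate without a statistical
model of the noise. For a latent function and a noise of bounded kernel norm,
Lahr, K\"ohler, Scampicchio and Zeilinger showed that the best such bound is a
Gaussian process confidence bound, minimized over the scale of the noise
covariance. The existing proofs pass to a finite-dimensional convex program and
invoke strong duality. We give an elementary proof that needs neither step.
With the two norm constraints merged into one, the Cauchy--Schwarz inequality
yields an explicit worst-case pair of function and noise. This pair moves
continuously with the noise scale and never violates both of the original
constraints. Since an interval is connected, it comes arbitrarily close to
satisfying both, and the theorem follows. The argument also shows that the norm
bounds need not be strict.
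\end{abstract}

\section{Introduction}

Kernel methods estimate an unknown function from finitely many noisy samples.
Before such an estimate is used in a safety-critical decision, one needs to know
how far from the truth it can be. Gaussian process (GP)
regression~\citep{rasmussen2006} suggests an answer of a convenient form, namely
a posterior mean plus or minus a multiple of a posterior standard deviation.

Bounds of this form hold with high probability under statistical assumptions on
the noise~\citep{srinivas2012}. Deterministic bounds replace these assumptions
by a limit on the size of the noise~\citep{maddalena2021,scharnhorst2023}. For
noise of bounded energy, \citet[Theorem~1]{lahr2025} proved that the GP form
loses nothing: optimized over one scalar noise parameter, it gives the exact
worst case. Their proof combines a representer theorem, several matrix
factorizations and an analysis of four active sets. \citet{lahr2026} extended
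the result and shortened the proof by identifying the bound with a Lagrangian
dual function. To our knowledge this is the simplest proof so far. It still
needs the finite-dimensional reduction, and it obtains the essential inequality
from the strong duality theorem.

\paragraph*{Contribution}
We prove the theorem of \citet{lahr2025}, including the closed form of the
relaxed bound, by following the maximizer of the relaxed problem as the noise
parameter varies. Besides the reproducing property, the tools are the
Cauchy--Schwarz inequality, the connectedness of an interval and the
Bolzano--Weierstrass theorem. No Lagrange multiplier, separation theorem,
representer theorem or matrix factorization is used. Singular Gram matrices of
the latent function, test inputs that are also training inputs, and optima at
the ends of the parameter range need no separate treatment. The hypotheses are
slightly weaker than the original ones. The whole proof consists of
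Appendices~\ref{app:relaxed} and~\ref{app:optimal}.

\paragraph*{Notation}
The real Reproducing Kernel Hilbert Space (RKHS) of a kernel $k$ is written
$\mathcal{H}_k$, so that $g(x) = \ip{g}{k(\cdot,x)}_{\mathcal{H}_k}$ for
$g \in \mathcal{H}_k$. The latent function has kernel $\kf$ and the noise has
kernel $\kw$. For training inputs $x_1,\dots,x_N$ and a test input $x$, we put
$K^f \doteq [\kf(x_i,x_j)]_{i,j=1}^N$, $K^w \doteq [\kw(x_i,x_j)]_{i,j=1}^N$ and
$\kappa \doteq [\kf(x_i,x)]_{i=1}^N \in \mathbb{R}^N$. Continuity and
convergence of pairs $(f,w)$ refer to the norm
$(\|f\|_{\Hf}^2 + \|w\|_{\Hw}^2)^{1/2}$.

\section{Problem set-up}

A latent function $\ftr$ on $\mathcal{X} \subseteq \mathbb{R}^{n_x}$ is observed
through
\begin{equation*}
  y_i = \ftr(x_i) + \wtr(x_i), \qquad i = 1,\dots,N,
\end{equation*}
where the noise $\wtr$ is an unknown deterministic function on $\mathcal{X}$. We
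write $y \doteq [y_1,\dots,y_N]^\top$.

\begin{assumption}\label{ass:norm}
  The kernel $\kf$ is positive semidefinite and the kernel $\kw$ is positive
  definite. Moreover, $\ftr \in \Hf$ and $\wtr \in \Hw$ satisfy
  $\|\ftr\|_{\Hf} \le \Gamma_f$ and $\|\wtr\|_{\Hw} \le \Gamma_w$ for given
  $\Gamma_f, \Gamma_w \ge 0$.
\end{assumption}

\citet{lahr2025} require in addition that both inequalities be strict and that
the kernels be bounded and take non-negative values. We will not need these
conditions.

\begin{assumption}\label{ass:distinct}
  No two of the training inputs $x_1,\dots,x_N \in \mathcal{X}$ coincide.
\end{assumption}

Together, the assumptions make $K^w$ positive definite. The test input
$x \in \mathcal{X}$ is arbitrary and is fixed from now on.

\section{Kernel regression bounds without duality}

The largest value at $x$ that is compatible with the data and with
Assumption~\ref{ass:norm} is
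\begin{subequations}\label{eq:opt}
\begin{align}
  \fup(x) \doteq \sup_{f \in \Hf,\; w \in \Hw} \quad & f(x) \\
  \mathrm{s.t.} \quad
  & f(x_i) + w(x_i) = y_i, \quad i = 1,\dots,N, \label{eq:data} \\
  & \|f\|_{\Hf}^2 \le \Gamma_f^2, \label{eq:bndf} \\
  & \|w\|_{\Hw}^2 \le \Gamma_w^2. \label{eq:bndw}
\end{align}
\end{subequations}
The smallest value $\flow(x)$ is the infimum over the same set.
Section~\ref{sec:relaxed} solves a relaxation of Problem~\eqref{eq:opt} and
records three properties of its maximizer. Section~\ref{sec:optimal} derives the
theorem from these properties, and Section~\ref{sec:special} uses them to locate
the optimal noise parameter.

\subsection{Relaxed solution}\label{sec:relaxed}

Following \citet{lahr2025}, we merge \eqref{eq:bndf} and \eqref{eq:bndw} by
means of a noise parameter $\sigma \in (0,\infty)$:
\begin{subequations}\label{eq:relax}
\begin{align}
  \fup^\sigma(x) \doteq \sup_{f \in \Hf,\; w \in \Hw} \quad & f(x) \\
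  \mathrm{s.t.} \quad
  & f(x_i) + w(x_i) = y_i, \quad i = 1,\dots,N, \label{eq:relaxdata} \\
  & \|f\|_{\Hf}^2 + \sigma^{-2}\|w\|_{\Hw}^2
    \le \Gamma_f^2 + \sigma^{-2}\Gamma_w^2. \label{eq:bndfw}
\end{align}
\end{subequations}
The term $\sigma^{-2}\|w\|_{\Hw}^2$ is the squared norm of $w$ for the kernel
$\sigma^2\kw$, which is how it appears in their formulation. The true pair
$(\ftr,\wtr)$ is feasible for \eqref{eq:opt}, and \eqref{eq:bndf} and
\eqref{eq:bndw} imply \eqref{eq:bndfw}. Hence
\begin{equation}\label{eq:easy}
  \ftr(x) \le \fup(x) \le \fup^\sigma(x) \qquad \text{for all } \sigma > 0.
\end{equation}

With the positive-definite matrix $G_\sigma \doteq K^f + \sigma^2 K^w$, the GP
posterior mean, the GP posterior variance and the scaling factor are
\begin{align*}
  \fmu(x) &\doteq \kappa^\top G_\sigma^{-1} y, \\
  \Sigma^f_\sigma(x) &\doteq \kf(x,x) - \kappa^\top G_\sigma^{-1}\kappa, \\
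  \beta_\sigma^2 &\doteq \Gamma_f^2 + \sigma^{-2}\Gamma_w^2
     - y^\top G_\sigma^{-1} y.
\end{align*}
We also need the following finite-dimensional space, which does not depend on
$\sigma$:
\begin{equation*}
  V \doteq \operatorname{span}\{\kf(\cdot,x), \kf(\cdot,x_1),\dots,\kf(\cdot,x_N)\}
  \times \operatorname{span}\{\kw(\cdot,x_1),\dots,\kw(\cdot,x_N)\}.
\end{equation*}

\begin{lemma}\label{lem:relaxed}
  Under Assumptions~\ref{ass:norm} and~\ref{ass:distinct}, the numbers
  $\beta_\sigma^2$ and $\Sigma^f_\sigma(x)$ are non-negative for every
  $\sigma > 0$ and, taking $\beta_\sigma \ge 0$,
  \begin{equation}\label{eq:closedform}
    \fup^\sigma(x) = \fmu(x) + \beta_\sigma\sqrt{\Sigma^f_\sigma(x)}.
  \end{equation}
  If $\kf(x,x) > 0$, then Problem~\eqref{eq:relax} has a maximizer
  $(f_\sigma,w_\sigma)$ that satisfies \eqref{eq:bndfw} with equality, lies in
  $V$, and depends continuously on $\sigma$.
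\end{lemma}

\emph{Sketch of proof:}
The left-hand side of \eqref{eq:bndfw} is a squared Hilbert norm on pairs
$(f,w)$. The feasible set is therefore a ball within an affine subspace, and its
radius is $\beta_\sigma$. The Cauchy--Schwarz inequality maximizes $f(x)$ over
this ball, and the three properties can be read off the formula for the
maximizer. Appendix~\ref{app:relaxed} gives the computation.

\subsection{Optimal solution}\label{sec:optimal}

When $\kf(x,x) > 0$, the amounts by which the relaxed maximizer exceeds the two
original constraints are
\begin{equation*}
  p(\sigma) \doteq \|f_\sigma\|_{\Hf}^2 - \Gamma_f^2, \qquad
  q(\sigma) \doteq \|w_\sigma\|_{\Hw}^2 - \Gamma_w^2.
\end{equation*}
By Lemma~\ref{lem:relaxed}, both functions are continuous, and equality in
\eqref{eq:bndfw} says that
\begin{equation}\label{eq:balance}
  \sigma^2 p(\sigma) + q(\sigma) = 0 \qquad \text{for all } \sigma > 0.
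\end{equation}
This identity drives the proof of the next statement, which contains
\citet[Theorem~1]{lahr2025} and its counterpart for the lower bound.

\begin{theorem}\label{thm:optimal}
  Under Assumptions~\ref{ass:norm} and~\ref{ass:distinct}, the supremum in
  Problem~\eqref{eq:opt} is attained, and
  \begin{align}
    \fup(x) &= \inf_{\sigma > 0} \fup^\sigma(x)
      = \inf_{\sigma > 0}
        \Big( \fmu(x) + \beta_\sigma\sqrt{\Sigma^f_\sigma(x)} \Big),
      \label{eq:upper} \\
    \flow(x) &= \sup_{\sigma > 0}
        \Big( \fmu(x) - \beta_\sigma\sqrt{\Sigma^f_\sigma(x)} \Big).
      \label{eq:lower}
  \end{align}
\end{theorem}

\emph{Sketch of proof:}
Let $\varepsilon > 0$. By \eqref{eq:balance}, the open sets
$\{p > \varepsilon\}$ and $\{q > \varepsilon\}$ are disjoint, the first misses
all large $\sigma$, and the second misses all small $\sigma$. They cannot cover
the interval $(0,\infty)$, so some relaxed maximizer satisfies both original
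constraints up to $\varepsilon$. A limit point of these maximizers as
$\varepsilon \to 0$ is feasible and has value at least
$\inf_\sigma \fup^\sigma(x)$. Appendix~\ref{app:optimal} writes this out.

\subsection{Special cases}\label{sec:special}

The cases distinguished by \citet{lahr2025} play no role in the proof of
Theorem~\ref{thm:optimal}, but they can be recovered afterwards from the sign of
$p$. In this subsection, Assumptions~\ref{ass:norm} and~\ref{ass:distinct} are
in force and $\kf(x,x) > 0$. The two statements below are proved in
Appendix~\ref{app:special}.

\begin{proposition}\label{prop:sign}
  If $\sigma,\tau > 0$ and $p(\sigma)(\tau - \sigma) \le 0$, then
  $\fup^\sigma(x) \le \fup^\tau(x)$.
\end{proposition}

Thus only a larger parameter can improve the bound when $p(\sigma) > 0$, and
only a smaller one when $p(\sigma) < 0$, which permits a search by bisection.
Every zero of $p$ is an optimal parameter, and there \eqref{eq:bndf} and
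\eqref{eq:bndw} both hold with equality. When one constraint is redundant, the
optimal value is approached at an end of the parameter range.

\begin{corollary}\label{cor:limits}
  If deleting \eqref{eq:bndw} does not change the value of
  Problem~\eqref{eq:opt}, then
  $\fup(x) = \lim_{\sigma\to\infty} \fup^\sigma(x)$. If deleting \eqref{eq:bndf}
  does not change it, then $\fup(x) = \lim_{\sigma\to 0} \fup^\sigma(x)$.
\end{corollary}

These are the limits in \citet[Propositions~1 and~2]{lahr2025}. They need not be
attained. For example, take $N = 1$, $x = x_1$,
$K^f = K^w = \Gamma_f = \Gamma_w = 1$ and $y = \pm 1$. Then
$\fup(x) = \min\{1, y+1\}$, whereas
$\fup^\sigma(x) = (y + \sqrt{1+\sigma^2+\sigma^4})/(1+\sigma^2)$ is strictly
larger for every $\sigma > 0$.

\section{Related work and discussion}

Formulas \eqref{eq:closedform}, \eqref{eq:upper} and \eqref{eq:lower} are due to
\citet{lahr2025}. Section~\ref{sec:origins} credits the classical ideas behind
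our proof of them, and Section~\ref{sec:comparison} compares it with the two
earlier proofs.

\subsection{Origins of the ingredients}\label{sec:origins}

\paragraph*{Optimal recovery}
The proof of Lemma~\ref{lem:relaxed} is the hypercircle argument of
\citet{golomb1959} for noise-free data, applied to pairs $(f,w)$. For point-wise
bounded noise and a fixed $\sigma$, a bound of the form \eqref{eq:closedform}
was obtained from the Cauchy--Schwarz inequality by
\citet[Lemma~2]{hashimoto2022}. The worst-case optimality of a well-tuned
regularization under norm-bounded noise goes back to \citet{melkman1979};
\citet{foucart2021} study the choice of the parameter.

\paragraph*{Merging constraints}
Enclosing the intersection of two ellipsoids by weighted sums of their defining
inequalities is classical~\citep{schweppe1968,kahan1968}. In optimization, an
identity such as \eqref{eq:upper} is called surrogate
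duality~\citep{luenberger1968,greenberg1970} and is usually proved with a
separating hyperplane.

\paragraph*{Connectedness}
Connectedness of an interval is a known substitute for separation and
fixed-point theorems. It appears in elementary proofs of minimax
theorems~\citep{komiya1988}, a line of work that \citet{simons1994} traces back
to Wu, and in the lemma of \citet{yuan1990} on two quadratic forms. Following a
curve of explicit optimizers until two quadratic constraints balance is also the
idea of the overlap test for ellipsoids of \citet{perram1985}. What we add is
the observation that the maximizers of \eqref{eq:relax} form such a curve, and
that the single identity \eqref{eq:balance} controls it in the interior and at
both ends.

\subsection{Comparison with existing proofs}\label{sec:comparison}

\paragraph*{Active sets}
\citet[Appendices~A--C]{lahr2025} first establish representer theorems for both
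problems. They derive \eqref{eq:closedform} through singular value, Cholesky and
QR decompositions. They then treat four active sets, using strong duality and
the Karush--Kuhn--Tucker conditions when both constraints are active, and
explicit matrix limits when only one is. In Appendix~\ref{app:optimal}, the two
inequalities \eqref{eq:ends} take the place of those limits. The existence of a
maximizer in $V$, from which their proof starts, comes out of ours as a
by-product whenever $\kf(x,x) > 0$.

\paragraph*{Lagrangian duality}
\citet{lahr2026} reduce the problem to a convex program in the features of a
factorized Gram matrix, verify Slater's condition, and apply strong duality.
They then eliminate one multiplier from the dual function and reparametrize the
others to reach the GP expression. Specializing to one noise constraint removes
none of these steps. Our proof has one computation, that of
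Lemma~\ref{lem:relaxed}, which produces the GP expression directly. The
inequality $\fup(x) \ge \inf_\sigma \fup^\sigma(x)$, for which they rely on
strong duality, is then proved from first principles in a few lines. Since
Slater's condition is not used, the norm bounds may hold with equality, and
noise-free data ($\Gamma_w = 0$) are covered as well.

\subsection{Limitations}

The connectedness argument uses the fact that there are exactly two norm
constraints. It does not by itself give the extension to several ellipsoidal
noise constraints proved by \citet{lahr2026}. As in the earlier work, the
kernels and valid constants $\Gamma_f,\Gamma_w$ are taken as known.

\section{Conclusions}

The optimality of GP-type bounds under energy-bounded noise has an elementary
explanation. The relaxed worst case exhausts the merged norm budget, so it can
exceed one norm bound only by staying below the other. As the noise parameter
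runs from zero to infinity, continuity forces it to come arbitrarily close to
respecting both. It would be interesting to find an equally short argument for
several noise constraints.

\newpage
\appendix
\numberwithin{equation}{section}

\noindent{\Large\bfseries Technical Appendix}
\medskip

\noindent
Appendices~\ref{app:relaxed} and~\ref{app:optimal} form the complete proof of
Theorem~\ref{thm:optimal} and rely on none of the works cited above.
Appendix~\ref{app:special} concerns only the supplementary statements of
Section~\ref{sec:special}.

\section{Proof of Lemma~\ref{lem:relaxed}}\label{app:relaxed}

\paragraph*{Optimal value}
Fix $\sigma > 0$ and give $\Hf \times \Hw$ the inner product
$\ip{(f,w)}{(g,v)} \doteq \ip{f}{g}_{\Hf} + \sigma^{-2}\ip{w}{v}_{\Hw}$, with
norm $\|\cdot\|$. By the reproducing property, the pairs
\begin{equation*}
  e \doteq \big(\kf(\cdot,x),\, 0\big), \qquad
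  e_i \doteq \big(\kf(\cdot,x_i),\, \sigma^2\kw(\cdot,x_i)\big),
  \quad i = 1,\dots,N,
\end{equation*}
satisfy $\ip{(f,w)}{e} = f(x)$ and $\ip{(f,w)}{e_i} = f(x_i) + w(x_i)$. In
particular, $\ip{e_i}{e_j} = (G_\sigma)_{ij}$ and $\ip{e}{e_i} = \kappa_i$. Put
\begin{equation*}
  c \doteq \sum_{i=1}^N (G_\sigma^{-1}y)_i\, e_i, \qquad
  r \doteq e - \sum_{i=1}^N (G_\sigma^{-1}\kappa)_i\, e_i.
\end{equation*}
Then $\ip{c}{e_i} = y_i$ and $\ip{r}{e_i} = 0$ for all $i$, and
\begin{equation*}
  \ip{c}{e} = \fmu(x), \qquad
  \|c\|^2 = y^\top G_\sigma^{-1}y, \qquad
  \|r\|^2 = \ip{r}{e} = \Sigma^f_\sigma(x).
\end{equation*}
A pair $(f,w) = c + h$ satisfies \eqref{eq:relaxdata} exactly when $h$ is
orthogonal to $e_1,\dots,e_N$. Such an $h$ is also orthogonal to $c$ and to
$e - r$. Consequently, constraint \eqref{eq:bndfw} and the objective become
\begin{equation*}
  \|h\|^2 \le \beta_\sigma^2 \qquad\text{and}\qquad
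  f(x) = \fmu(x) + \ip{h}{r}.
\end{equation*}
The true pair is feasible, so $\beta_\sigma^2 \ge 0$. The Cauchy--Schwarz
inequality gives $\ip{h}{r} \le \beta_\sigma\|r\|$. Equality holds for the
admissible choice $h = \beta_\sigma r/\|r\|$, or for $h = 0$ if $r = 0$. This
proves \eqref{eq:closedform}.

\paragraph*{Maximizer}
If $r = 0$, evaluating its second component at $x_1,\dots,x_N$ gives
$K^w G_\sigma^{-1}\kappa = 0$, so $\kappa = 0$ and $e = r = 0$. Hence, if
$\kf(x,x) = \|e\|^2$ is positive, then $r \ne 0$ for every $\sigma$, and
\begin{equation}\label{eq:maximizer}
  (f_\sigma,w_\sigma) \doteq
  c + \frac{\beta_\sigma}{\sqrt{\Sigma^f_\sigma(x)}}\, r
\end{equation}
is a maximizer. It satisfies \eqref{eq:bndfw} with equality because
$\|h\| = \beta_\sigma$. By \eqref{eq:maximizer}, its components are linear
combinations of the fixed kernel functions that define $V$, with coefficients
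that are continuous in $\sigma$. \qed

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

\paragraph*{Upper bound}
Let $m \doteq \inf_{\sigma>0}\fup^\sigma(x)$. By \eqref{eq:easy} we have
$\fup(x) \le m$, so it suffices to find a feasible pair of
Problem~\eqref{eq:opt} with $f(x) \ge m$. If $\kf(x,x) = 0$, then every
$f \in \Hf$ vanishes at $x$, so $m = 0$ and the true pair will do.

Otherwise, Lemma~\ref{lem:relaxed} provides $(f_\sigma,w_\sigma)$ and the
continuous functions $p \ge -\Gamma_f^2$ and $q \ge -\Gamma_w^2$. By
\eqref{eq:balance}, $p$ and $q$ are never both positive, and
\begin{equation}\label{eq:ends}
  p(\sigma) = -\sigma^{-2}q(\sigma) \le \sigma^{-2}\Gamma_w^2, \qquad
  q(\sigma) = -\sigma^2 p(\sigma) \le \sigma^2\Gamma_f^2.
\end{equation}
For each integer $n \ge 1$, the open sets $\{p > 1/n\}$ and $\{q > 1/n\}$ are
therefore disjoint, and neither is all of $(0,\infty)$. Since $(0,\infty)$ is
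connected, some $\sigma_n$ lies in neither, that is,
\begin{equation*}
  \|f_{\sigma_n}\|_{\Hf}^2 \le \Gamma_f^2 + 1/n, \qquad
  \|w_{\sigma_n}\|_{\Hw}^2 \le \Gamma_w^2 + 1/n.
\end{equation*}
The pairs $(f_{\sigma_n},w_{\sigma_n})$ also satisfy \eqref{eq:data} and
$f_{\sigma_n}(x) = \fup^{\sigma_n}(x) \ge m$. They form a bounded sequence in
the finite-dimensional space $V$, so a subsequence converges. Norms and point
evaluations are continuous, so the limit $(f,w)$ satisfies
\eqref{eq:data}--\eqref{eq:bndw} and $f(x) \ge m$. Together with
\eqref{eq:closedform}, this proves attainment and \eqref{eq:upper}.

\paragraph*{Lower bound}
The map $(f,w) \mapsto (-f,-w)$ shows that $-\flow(x)$ is the value of
Problem~\eqref{eq:opt} for the data $-y$, which are generated by
$(-\ftr,-\wtr)$. Replacing $y$ by $-y$ changes the sign of $\fmu(x)$ and
preserves $\beta_\sigma$ and $\Sigma^f_\sigma(x)$. Hence \eqref{eq:upper} gives
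\eqref{eq:lower}. \qed

\section{Proofs of Proposition~\ref{prop:sign} and
Corollary~\ref{cor:limits}}\label{app:special}

\paragraph*{Proposition~\ref{prop:sign}}
By \eqref{eq:balance} and the hypothesis,
$p(\sigma) + \tau^{-2}q(\sigma) = \tau^{-2}p(\sigma)(\tau^2 - \sigma^2) \le 0$.
So $(f_\sigma,w_\sigma)$ is feasible for Problem~\eqref{eq:relax} with parameter
$\tau$, and $\fup^\sigma(x) = f_\sigma(x) \le \fup^\tau(x)$. \qed

\paragraph*{Corollary~\ref{cor:limits}}
Since $K^w$ is invertible, there is $v \in \Hw$ with $v(x_i) = \kappa_i$ for all
$i$. For $\sigma, t > 0$, the pair
$(f_\sigma + t\,\kf(\cdot,x),\, w_\sigma - tv)$ satisfies \eqref{eq:data} and
has objective value $\fup^\sigma(x) + t\,\kf(x,x) > \fup(x)$.

If deleting \eqref{eq:bndw} does not change the optimal value, this pair must
violate \eqref{eq:bndf}. Letting $t \to 0$ gives $p(\sigma) \ge 0$ for all
$\sigma$. By Proposition~\ref{prop:sign}, $\fup^\sigma(x)$ is non-increasing in
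$\sigma$, so the infimum in \eqref{eq:upper} is the limit as
$\sigma \to \infty$.

If deleting \eqref{eq:bndf} does not change the optimal value, the pair must
violate \eqref{eq:bndw}. Then $q \ge 0$, and $p \le 0$ by \eqref{eq:balance}. So
$\fup^\sigma(x)$ is non-decreasing in $\sigma$, and the infimum is the limit as
$\sigma \to 0$. \qed

\end{document}
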